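\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{A square-root law for the energy error of\\ time-adaptive SympNets on random time grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-adaptive SympNets are symplectic for every step size and are intended for irregular time grids. On such grids there is no conserved modified Hamiltonian, and variable steps are commonly held to ruin a symplectic integrator. We determine what symplecticity still achieves when the steps are independent and random. If a symplectic model reproduces one step of a Hamiltonian flow up to a $C^r$ error $\eta$, then its root mean square energy error in an energy well is $O(\eta\sqrt n)$ after $n$ steps. The energy is therefore nearly conserved for order $\eta^{-2}$ steps, whereas equidistant grids and non-symplectic models guarantee only $\eta^{-1}$. The Hamiltonian may be non-separable and chaotic, and the steps need not be small. We show that the rate is attained, that it holds for all Hamiltonians if and only if the step distribution is Diophantine, and that symplecticity is necessary. For the St\"ormer--Verlet method with random steps of size $\eps$, the energy is lost on the time scale $\eps^{-5}$ in every potential well.
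\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian systems, symplectic neural networks, variable step sizes, energy conservation, martingales

\medskip
\noindent\textbf{Novelty statement:}
\begin{itemize}
\item We derive a long-time energy bound for symplectic networks from their one-step error alone, without analyticity, integrability, ergodicity or small steps.
\item We characterize the step distributions for which this bound holds, and show that every non-symplectic error field violates it for some Hamiltonian.
\item We prove matching lower bounds, both for learned models and for classical symplectic integrators.
\end{itemize}

\section{Introduction}
Symplectic integrators are valued because they keep the energy almost constant over long times. The standard explanation is backward error analysis: for an analytic system and a small constant step, the method follows a modified Hamiltonian up to an exponentially small error \cite{BenG94,HaiLW06}. The hope for the same behavior motivates symplectic neural networks such as SympNets \cite{JinZZetal20}. Janik and Benner \cite{JanB25} studied time-adaptive SympNets (TSympNets), which take the step size as an input and can thus be used on irregular time grids. They proved that these networks approximate flows of separable Hamiltonian systems in every $C^r$ norm. Further symplectic architectures with a time input are given in \cite{JanB25b,Tap24,CanMSetal24}.

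An approximation theorem controls one step. It does not say whether symplecticity is of any use over many irregular steps, and there are two reasons for doubt. First, the modified Hamiltonian changes whenever the step size does. Variable steps have long been known to damage the long-time behavior of symplectic methods \cite{SkeG92,CalS93}, and the usual remedy is to transform time and return to a constant step \cite{Hai97}. Second, a trained network takes steps that are not small, and all we know about its error is a bound $\eta$. Such information gives an energy error of order $\eta n$ after $n$ steps, compare \cite{CanMSetal24}, but this holds for non-symplectic models as well. The better guarantees known to us rely on small constant steps \cite{Tap24} or on integrability \cite{CheT21,He26}.

In this paper we answer the question for grids with independent, identically distributed steps. For every smooth Hamiltonian and every time-adaptive symplectic model with one-step error $\eta$,
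\begin{equation}\label{eq:intro}
\text{root mean square energy error during $n$ steps}\ \le\ C\eta\sqrt n .
\end{equation}
The mean is taken over the grid and over the initial states in an energy well. The only condition on the step distribution is a Diophantine one. It is met by every distribution with a density, and also by a coin toss between two steps with ratio $\sqrt2$. On equidistant grids the bound $\eta n$ cannot be improved in general. Hence a random grid \emph{squares} the number of steps for which energy conservation can be guaranteed, and only a time-adaptive model can make use of this.

The reason is as follows. The error of a symplectic model is Hamiltonian to first order, so its energy error is a time derivative along the flow. We write the mean of this derivative as an average of finite differences over the random step. Since the model preserves volume, the accumulated differences split into two martingales, one running forward and one backward in time.

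The closest earlier work is by Abdulle and Garegnani \cite{AbdG20}. They used backward error analysis to show that symplectic Runge--Kutta methods with small, randomly perturbed steps nearly conserve the energy over polynomially long times. Randomized integration times were proposed in \cite{Mac89} to avoid resonances in sampling. The forward--backward martingale technique is due to Lyons and Zheng \cite{LyoZ88}; see \cite{Wu99} for non-reversible Markov processes. Lemma~\ref{lem:kernel} is a variant of the B\'ezout identities used in deconvolution \cite{BerY83}.

Section~\ref{sec:prep} fixes the notation and collects the facts we need about random grids. Section~\ref{sec:dec} constructs the martingale decomposition. In Section~\ref{subsec:main} we prove \eqref{eq:intro}, which is Theorem~\ref{the:main}, and a version for every single initial state. Section~\ref{subsec:sharp} shows that the rate is attained, and Section~\ref{subsec:lim} that the hypotheses are necessary. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:conc} concludes.

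\section{Preliminaries}\label{sec:prep}
\subsection{Notation}
We write $x=(p,q)\in\R^{2d}$ and $X_G=(-\partial_qG,\partial_pG)$. Let $H\in C^\infty(\R^{2d})$ be a Hamiltonian whose flow $\Phi_t$ exists for all $t\in\R$. The derivative along the flow is $Lg:=dg(X_H)$. For every function $G$ we have
\begin{equation}\label{eq:poisson}
dH(X_G)=-LG,\qquad dG(X_G)=0 .
\end{equation}

An \emph{energy well} is a bounded connected component $U$ of a set $\{H<E_*\}$. We fix such a well, a closed ball $B$ that contains $\overline U$ in its interior, and levels
\[
\min_UH<E_0<E_1<E_2<E_3<E_4<E_* .
\]
The sets $W_i:=\{x\in U\mid H(x)\le E_i\}$ are compact and invariant under the flow, and each lies in the interior of the next. We will assume nothing about the accuracy of a model outside $B$, so we truncate the energy. Let $\varphi\in C^\infty(\R)$ satisfy $\varphi(E)=E$ for $E\le E_1$ and $\varphi(E)=0$ for $E\ge E_2$, and set
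\[
F:=\varphi(H)\one_U .
\]
This is a smooth first integral that is supported in $W_2$ and equals $H$ on $W_1$. Corollary~\ref{cor:horizon} removes the truncation.

\begin{defi}[Time-adaptive model]
Let $0<\eps\le1$. A \textbf{model} is a smooth map $\psi:[0,\eps]\times\R^{2d}\to\R^{2d}$ for which every $\psi_h:=\psi(h,\cdot)$ is a diffeomorphism. It is \textbf{symplectic} if every $\psi_h$ is. It has \textbf{$C^r$ error $\eta$} if
\[
\sup_{0\le h\le\eps}\norm{\psi_h-\Phi_h}_{C^r(B)}\le\eta .
\]
\end{defi}

The bound $\eps\le1$ only fixes the unit of time. For a learned model one should think of $\eps=1$ and small $\eta$. Every autonomous TSympNet with activation function $\tanh$ is a symplectic model, and for separable $H$ there are such networks with arbitrarily small $C^r$ error \cite[Theorem 4]{JanB25}. For a classical method of order $\nu$ we have $\eta=C\eps^{\nu+1}$.

Let $\mu$ be a probability measure on $(0,1]$ with moments $m_j$, and let $m:=m_1$. The random grid and the discrete trajectory are
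\[
h_k:=\eps s_k,\qquad t_k:=h_1+\dots+h_k,\qquad x_k:=\psi_{h_k}(x_{k-1}),
\]
where $s_1,s_2,\dots$ are independent with law $\mu$. We write $\E$ for the expectation over the steps, and $h,h'$ under $\E$ denote independent steps. For a quantity $X$ that depends on $x_0$ and the steps we set
\[
\norm{X}^2:=\E\int_U\abs X^2dx_0,\qquad \norm{X}_*^2:=\E\int_{\R^{2d}}\abs X^2dx_0 .
\]
The object of this paper is the energy error
\[
\En_n:=\Big\lVert\max_{k\le n}\abs{F(x_k)-F(x_0)}\Big\rVert .
\]
Positive constants $C,c,\eta_0,\eps_0$ may depend on $H$, $U$, $B$, the levels, $\varphi$, $\mu$ and $r$. Unless stated otherwise, they do not depend on $\psi$, $\eta$, $\eps$ or $n$. By $g=O(a)$ we mean $\abs g\le Ca$.

\subsection{Step distributions}
\begin{defi}[Diophantine distribution]
We call $\mu$ \textbf{Diophantine with exponent $N\in\N_0$} if there is $c>0$ with
\[
D_\mu(\omega):=\int\abs{e^{i\omega s}-1}^2d\mu(s)\ge c\abs\omega^{-N}\qquad\text{for all }\abs\omega\ge1 .
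\]
\end{defi}

If $\mu$ has a nonzero absolutely continuous part, this holds with $N=0$ by continuity and the Riemann--Lebesgue lemma. An example is the uniform distribution on $[0.2,0.5]$ used in the experiments of \cite{JanB25}. The condition also holds if $\mu$ has atoms at $a$ and $b$ and $a/b$ is irrational but not a Liouville number. Indeed, if $D_\mu(\omega)$ is small, there are integers $k$ and $1\le l\le C\abs\omega$ with $\abs{la-kb}\le C D_\mu(\omega)^{1/2}$.

The Diophantine condition enters our upper bounds only through the next lemma. We write $\tau_su:=u(\cdot+s)$.

\begin{lem}\label{lem:kernel}
Let $\mu$ be Diophantine with exponent $N$. Let $\alpha$ be a finite signed measure on $[0,1]$ with total mass zero. Then there are $C,\ell>0$ and linear functionals $\Lambda_s$, measurable in $s\in(0,1]$, such that for all $u\in C^\infty(\R)$
\[
\alpha(u)=\int\Lambda_s(\tau_su-u)\,d\mu(s),\qquad\abs{\Lambda_s(u)}\le C\norm u_{C^{N+2}([-\ell,\ell])} .
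\]
\end{lem}
\begin{proof}
Choose $a>0$ with $\mu([a,1])>0$ and $\chi\in C_c^\infty(\R)$ with $\sum_{j\in\Z}\chi(t-j)=1$. Fix $b\in[a,1]$ and define
\[
\Pi_bu(t):=\sum_{j\in\Z}\chi(t/b-j)\,u(t-jb).
\]
The function $\Pi_bu$ is $b$-periodic, and it equals $u$ if $u$ is $b$-periodic. Each difference $u(t)-u(t-jb)$ is, up to sign, a sum of $\abs j$ translates of $\tau_bu-u$. Hence
\begin{equation}\label{eq:tele}
u-\Pi_bu=T_b(\tau_bu-u)
\end{equation}
for a linear operator $T_b$. On a compact interval, both $\Pi_b$ and $T_b$ are finite sums of translations multiplied by smooth functions, with bounds that are uniform in $b$.

Let $\omega_k:=2\pi k/b$. For a smooth $b$-periodic function $g=\sum_k\hat g_ke^{i\omega_kt}$ we set
\[
A_{b,s}(g):=\sum_{k\ne0}\alpha(e^{i\omega_kt})\,\frac{e^{-i\omega_ks}-1}{D_\mu(\omega_k)}\,\hat g_k .
\]
Then $\abs{A_{b,s}(g)}\le C\norm g_{C^{N+2}}$, and $\alpha(g)=\int A_{b,s}(\tau_sg-g)\,d\mu(s)$ because $\alpha(1)=0$. For $g=\Pi_bu$, equation \eqref{eq:tele} gives
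\[
\tau_sg-g=\Pi_b(\tau_sg-g)=\Pi_b(\tau_su-u)-\Pi_b(\tau_s-1)T_b(\tau_bu-u).
\]
Since $\alpha(u)=\alpha(g)+\alpha T_b(\tau_bu-u)$, we arrive at
\[
\alpha(u)=\int A_{b,s}\Pi_b(\tau_su-u)\,d\mu(s)+\Big(\alpha T_b-\int A_{b,s}\Pi_b(\tau_s-1)T_b\,d\mu(s)\Big)(\tau_bu-u).
\]
We average this identity over $b$ with respect to $\mu$ conditioned on $[a,1]$. Both terms then have the required form.
\end{proof}

For statements about a single initial state we will use a classical result from renewal theory.

\begin{theorem}[Stone \cite{Sto66}, see {\cite[Section VII.2]{Asm03}}]\label{the:stone}
Let the probability measure $\mu$ on $(0,1]$ have a nonzero absolutely continuous part. Then the signed measure $\beta:=\sum_{j\ge0}\mu^{*j}-m^{-1}dt$ on $[0,\infty)$ satisfies $\int e^{\gamma t}\abs\beta(dt)<\infty$ for some $\gamma>0$.
\end{theorem}

\section{A martingale decomposition of the energy error}\label{sec:dec}
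Throughout this section, $\psi$ is a symplectic model with $C^r$ error $\eta\le\eta_0\eps$, where $r\ge2$ and $\eta_0$ is sufficiently small. We factor out the exact flow,
\[
\psi_h=\Phi_h\circ R_h,\qquad R_h=\id+\xi_h .
\]
Since $\xi_h=\Phi_{-h}\circ\psi_h-\Phi_{-h}\circ\Phi_h$, the chain rule gives $\norm{\xi_h}_{C^r(B)}\le C\eta$.

\begin{lem}\label{lem:ham}
\emph{(a)} There are $G_h\in C^\infty(B)$, smooth in $h$, with $\norm{G_h}_{C^r(B)}\le C\eta$ and $\xi_h=X_{G_h}+O(\eta^2)$ on $B$.

\emph{(b)} If $g\in C^1(\R^{2d})$ is supported in $W_3$, then $g\circ\psi_h$ is supported in $W_4$ and
\[
\abs{g\circ\psi_h-g\circ\Phi_h}\le C\eta\norm g_{C^1}.
\]
The same holds with $\psi_{h'}\circ\psi_h$ and $\Phi_{h+h'}$ in place of $\psi_h$ and $\Phi_h$.
\end{lem}
\begin{proof}
(a) Write $\xi_h=(\xi^{p},\xi^{q})$. Since $R_h$ preserves $dp\wedge dq$, the one-form
\[
\xi^q\cdot dp-\xi^p\cdot dq-\xi^p\cdot d\xi^q
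\]
is closed. Its $C^{r-1}$ norm is $O(\eta)$ and its last term is $O(\eta^2)$. We take for $G_h$ the primitive that vanishes at the center of $B$.

(b) We have $g\circ\psi_h=(g\circ\Phi_h)\circ R_h$, and $g\circ\Phi_h$ is supported in $W_3$. For $y\in W_3$, the map $x\mapsto y-\xi_h(x)$ sends the closed ball of radius $C\eta$ around $y$ to itself, and this ball lies in $W_4$. By Brouwer's theorem the ball contains $R_h^{-1}(y)$. This proves the claim about the support, and the estimate follows from the mean value theorem. The same argument applies to $\Phi_{-h-h'}\circ\psi_{h'}\circ\psi_h$, which is $\id+O(\eta)$ on $W_4$.
\end{proof}

We now define a substitute for the modified Hamiltonian. With $\bar G:=\E G_h$, let
\[
\tilde H:=H+\frac{\bar G}{\eps m},\qquad\tilde F:=\varphi(\tilde H)\one_U,\qquad f:=-\varphi'(H)\one_U\,L\bar G .
\]
Then $\tilde F$ is supported in $W_3$ with $\lVert\tilde F-F\rVert_{C^1}\le C\eta/\eps$, and $f$ is supported in $W_2$ with $\norm f_{C^{r-1}}\le C\eta$. We also need the one-step energy error and an averaging operator,
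\[
e_h:=F\circ\psi_h-F,\qquad \A g:=g-\frac1{\eps m}\,\E\int_0^hg\circ\Phi_t\,dt .
\]

\begin{lem}\label{lem:shadow}
We have $e_h=O(\eta)$ and
\begin{align}
\tilde F\circ\psi_h-\tilde F&=e_h-\frac h{\eps m}\,\E e_{h'}+O(\eps\eta+\eta^2/\eps),\label{eq:incr}\\
\E[\tilde F\circ\psi_h]-\tilde F&=\A f+O(\eta^2).\label{eq:mean}
\end{align}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:ham}(b) it suffices to work on $W_4$. There, Lemma~\ref{lem:ham}(a) and \eqref{eq:poisson} give
\[
H\circ\psi_h-H=H\circ R_h-H=-LG_h+O(\eta^2),\qquad e_h=-\varphi'(H)LG_h+O(\eta^2).
\]
Moreover, $d(\bar G\circ\Phi_h)=d\bar G+O(\eps\eta)$ and $\eta\le\eps$, so that
\[
\bar G\circ\psi_h-\bar G\circ\Phi_h=d(\bar G\circ\Phi_h)(\xi_h)+O(\eta^3)=d\bar G(X_{G_h})+O(\eps\eta^2).
\]
Therefore
\[
\Delta_h:=\tilde H\circ\psi_h-\tilde H=-LG_h+\frac1{\eps m}\int_0^h(L\bar G)\circ\Phi_t\,dt+\frac1{\eps m}\,d\bar G(X_{G_h})+O(\eta^2).
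\]
In particular, $\Delta_h=-LG_h+\frac h{\eps m}L\bar G+O(\eps\eta+\eta^2/\eps)=O(\eta)$. Since $\E\,d\bar G(X_{G_h})=d\bar G(X_{\bar G})=0$, we also get
\[
\E\Delta_h=-\A(L\bar G)+O(\eta^2)=O(\eps\eta).
\]
Both claims now follow from $\tilde F\circ\psi_h-\tilde F=\varphi'(\tilde H)\Delta_h+O(\eta^2)$ and $\varphi'(\tilde H)=\varphi'(H)+O(\eta/\eps)$. Here we use that $\A$ commutes with multiplication by the first integral $\varphi'(H)$.
\end{proof}

The drift $\A f$ in \eqref{eq:mean} is still of first order in $\eta$. We remove it by writing it as an average of finite differences.

\begin{defi}[Corrector]
A \textbf{corrector of size $\Gamma$} is a family of functions $w_h$, measurable in $h$ and supported in $W_2$, such that $\norm{w_h}_{C^1}\le\Gamma\eta$ and $\E[w_h\circ\Phi_h-w_h]=\A f$.
\end{defi}

\begin{lem}\label{lem:corr}
\emph{(a)} Let $\mu$ be Diophantine with exponent $N$ and let $r=N+5$. Then there is a corrector of size $C$ of the form
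\[
w_h=c_*f+\eps Lv_h,\qquad c_*:=-\frac{m_2}{2m^2},
\]
where $v_h$ is smooth, supported in $W_2$ and satisfies $\norm{v_h}_{C^2}\le C\eta$.

\emph{(b)} Let $\mu$ have a nonzero absolutely continuous part and let $r=2$. Then there is $\eps_0>0$ such that for $\eps\le\eps_0$ there is a corrector of size $C$ that does not depend on $h$.
\end{lem}
\begin{proof}
Put $u_x(t):=f(\Phi_{\eps t}(x))$. Then $u_{\Phi_{\eps s}(x)}=\tau_su_x$ and $\A f(x)=\alpha_0(u_x)$, where
\[
\alpha_0(u):=u(0)-\frac1m\int_0^1u(t)\,\mu((t,1])\,dt .
\]

(a) The measure $\alpha_1:=\alpha_0-c_*(\mu-\delta_0)$ annihilates the functions $1$ and $t$. Hence $\alpha_1(u)=\alpha(u')$ for a finite signed measure $\alpha$ on $[0,1]$ with total mass zero. We take $\Lambda_s$ from Lemma~\ref{lem:kernel} and set $v_{\eps s}(x):=\Lambda_s(u_x)$. Then $\eps Lv_{\eps s}(x)=\Lambda_s(u_x')$, and thus
\[
\E[w_h\circ\Phi_h-w_h](x)=c_*(\mu-\delta_0)(u_x)+\int\Lambda_s(\tau_su_x'-u_x')\,d\mu(s)=\alpha_0(u_x).
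\]
Only times in $[-\ell,\ell]$ occur, so $\norm{v_h}_{C^2}\le C\norm f_{C^{N+4}}\le C\eta$. The support lies in $W_2$ because $W_2$ is invariant.

(b) The measure $\beta$ from Theorem~\ref{the:stone} satisfies $(\delta_0-\mu)*\beta=\alpha_0$. Hence $w(x):=-\beta(u_x)$ solves $\E[w\circ\Phi_h-w]=\A f$. Choose $\lambda>0$ with $\norm{DX_H}\le\lambda$ on $W_2$. By Gr\"onwall's inequality, $\abs{\nabla_xu_x(t)}\le C\eta e^{\lambda\eps t}$. Thus $\norm w_{C^1}\le C\eta$ as soon as $\lambda\eps\le\gamma$.
\end{proof}

Given a corrector, we set $\bar w:=\E w_h$ and $\hat F:=\tilde F-\bar w$, and define
\[
Z_h:=w_h-\bar w,\qquad\rho:=\E[(\tilde F-w_h)\circ\psi_h]-\hat F,\qquad Y_h:=(\tilde F-w_h)\circ\psi_h-\hat F-\rho .
\]
These functions are supported in $W_4$. By construction, $\E Y_h=\E Z_h=0$ and
\begin{equation}\label{eq:step}
\hat F\circ\psi_h-\hat F=Y_h+Z_h\circ\psi_h+\rho .
\end{equation}
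With $M_k:=\sum_{j=1}^kY_{h_j}(x_{j-1})$ and $M_k':=\sum_{j=1}^kZ_{h_j}(x_j)$, summation along a trajectory yields
\begin{equation}\label{eq:dec}
F(x_k)-F(x_0)=M_k+M_k'+\sum_{j<k}\rho(x_j)+(F-\hat F)(x_k)-(F-\hat F)(x_0).
\end{equation}
Finally, let $\sigma:=\norm{Y_h}_*$ and $\zeta:=\norm{Z_h}_*$. In the next two lemmas, the constants $C$ may also depend on the size of the corrector.

\begin{lem}\label{lem:mart}
We have $\lVert\hat F-F\rVert_{C^1}\le C\eta/\eps$, $Y_h=O(\eta)$, $Z_h=O(\eta)$ and $\rho=O(\eta^2)$. Furthermore,
\begin{gather*}
\norm{M_n}_*=\sigma\sqrt n,\qquad\norm{M_n'}_*=\zeta\sqrt n,\qquad\Big\lVert\sum_{j<n}\abs{\rho(x_j)}\Big\rVert_*\le C\eta^2n,\\
\Big\lVert\max_{k\le n}\abs{M_k}\Big\rVert_*\le2\sigma\sqrt n,\qquad\Big\lVert\max_{k\le n}\abs{M_k'}\Big\rVert_*\le4\zeta\sqrt n .
\end{gather*}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:ham}(b), $\E[w_h\circ\psi_h]-\bar w=\A f+O(\eta^2)$. Subtracting this from \eqref{eq:mean} gives $\rho=O(\eta^2)$. The other pointwise bounds follow from the definitions and \eqref{eq:incr}.

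Every $\psi_h$ preserves volume. For fixed steps we may therefore use any $x_j$ instead of $x_0$ as the variable of integration in $\norm\cdot_*$. This gives $\lVert Y_{h_j}(x_{j-1})\rVert_*=\sigma$, $\lVert Z_{h_j}(x_j)\rVert_*=\zeta$ and $\norm{\rho(x_j)}_*\le C\eta^2$.

For fixed $x_0$, the point $x_{j-1}$ depends only on $h_1,\dots,h_{j-1}$. Hence $(M_k)$ is a martingale. Its increments are orthogonal and Doob's inequality applies. Integration over $x_0$ proves the claims on $M$.

Now we fix $x_n$ instead. Then $x_j=\psi_{h_{j+1}}^{-1}\circ\dots\circ\psi_{h_n}^{-1}(x_n)$ depends only on $h_{j+1},\dots,h_n$. Hence $k\mapsto M_n'-M_{n-k}'$ is a martingale when the steps are revealed in the order $h_n,h_{n-1},\dots,h_1$. We argue as before and integrate over $x_n$. The maximum of $\abs{M_k'}$ is at most twice the maximal modulus of this martingale.
\end{proof}

For the lower bounds we need a two-sided estimate.

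\begin{lem}\label{lem:two}
Let $\mu$ be Diophantine with exponent $N$ and let $r=N+5$. For every corrector and all $n\le\eta^{-2}$,
\[
\Big\lvert\norm{F(x_n)-F(x_0)}-\sigma\sqrt n\Big\rvert\le\zeta\sqrt n+C\left(\eta/\eps+\eta^2n\right).
\]
\end{lem}
\begin{proof}
By \eqref{eq:dec} and Lemma~\ref{lem:mart}, the estimate holds with $\norm{M_n}$ in place of $\sigma\sqrt n=\norm{M_n}_*$. It remains to bound the contribution of initial states outside $U$.

So far we have not used that $\varphi(E)=E$ for $E\le E_1$. We may thus apply Lemmas~\ref{lem:corr}(a) and~\ref{lem:mart} to $F_1:=\varphi_1(H)\one_U$, where $\varphi_1=1$ on $(-\infty,E_4]$ and the levels $E_2,E_3,E_4$ are replaced by three levels in $(E_4,E_*)$. In this way \eqref{eq:dec} gives
\[
\norm{F_1(x_k)-F_1(x_0)}_*\le C(\eta/\eps+\eta\sqrt n),\qquad k\le n .
\]
If $x_0\notin U$ and $x_k\in W_4$, then $F_1(x_k)-F_1(x_0)=1$. Since $Y_h=O(\eta)$ is supported in $W_4$, orthogonality yields
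\[
\norm{\one_{\{x_0\notin U\}}M_n}_*\le C\eta\sqrt n\,(\eta/\eps+\eta\sqrt n)\le C(\eta/\eps+\eta^2n).\qedhere
\]
\end{proof}

\section{Energy conservation of time-adaptive SympNets}
\subsection{The square-root law}\label{subsec:main}
We can now prove our main result. The case $\eps=1$ is \eqref{eq:intro}.

\begin{theorem}[Square-root law]\label{the:main}
Let $\mu$ be Diophantine with exponent $N$ and let $r=N+5$. There are $C,\eta_0>0$ such that for all $\eps\in(0,1]$, every symplectic model with $C^r$ error $\eta\le\eta_0\eps$ satisfies
\[
\En_n\le C\left(\eta/\eps+\eta\sqrt n\right)\qquad\text{for all }n\in\N .
\]
\end{theorem}
\begin{proof}
We use the corrector from Lemma~\ref{lem:corr}(a). Since $U$ is bounded and $\sigma,\zeta\le C\eta$, equation \eqref{eq:dec} and Lemma~\ref{lem:mart} give $\En_n\le C(\eta/\eps+\eta\sqrt n+\eta^2n)$. If $\eta^2n\le1$, then $\eta^2n\le\eta\sqrt n$. If $\eta^2n>1$, the claim holds because $F$ is bounded.
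\end{proof}

If the steps have a density and stay below a fixed threshold, the average over the initial state is not needed. The threshold is independent of the model and of its error.

\begin{theorem}[Square-root law for every initial state]\label{the:path}
Let $\mu$ have a nonzero absolutely continuous part. There are $C,\eta_0,\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and every symplectic model with $C^2$ error $\eta\le\eta_0\eps$. For all $x_0\in U$, $n\in\N$ and $y>0$,
\[
\max_{k\le n}\abs{F(x_k)-F(x_0)}\le C\left(\eta/\eps+y\,\eta\sqrt n+\eta^2n\right)
\]
with probability at least $1-2e^{-y^2/2}$.
\end{theorem}
\begin{proof}
For the corrector from Lemma~\ref{lem:corr}(b) we have $Z_h=0$, so $M_k'=0$ in \eqref{eq:dec}. The martingale $(M_k)$ has increments $O(\eta)$. The claim follows from the maximal Azuma--Hoeffding inequality and the pointwise bounds of Lemma~\ref{lem:mart}.
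\end{proof}

\begin{cor}[Energy horizon]\label{cor:horizon}
In the setting of Theorem~\ref{the:main}, let $x_0$ be uniformly distributed in $W_0$ and independent of the grid. For $0<\delta\le(E_1-E_0)/2$,
\[
\mathbb P\Big(\max_{k\le n}\abs{H(x_k)-H(x_0)}>\delta\Big)\le\frac{C\eta^2}{\delta^2}\left(\eps^{-2}+n\right).
\]
\end{cor}
\begin{proof}
Suppose that $\abs{F(x_k)-F(x_0)}\le\delta$ for all $k\le n$. If $x_k\in W_1$, then $H(x_k)=F(x_k)\le E_0+\delta$. The point $x_{k+1}$ is $O(\eta)$-close to $\Phi_{h_{k+1}}(x_k)$, so it lies in $W_1$ if $\eta_0$ is small. By induction, $F=H$ along the first $n$ steps. The claim follows from Theorem~\ref{the:main} and Chebyshev's inequality.
\end{proof}

These results also cover prescribed output times. One runs the model on a random grid and reaches each output time by one additional step from the preceding grid point. That step changes the energy by $O(\eta)$ and does not enter the rest of the computation.

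\subsection{The rate is attained}\label{subsec:sharp}
We first consider learned models. Two steps of the exact flow commute. The number
\[
\kappa:=\norm{F\circ\psi_{h'}\circ\psi_h-F\circ\psi_h\circ\psi_{h'}}_*=O(\eta)
\]
measures how much the energy depends on the order of two steps of the model.

\begin{theorem}[Growth of the energy error for learned models]\label{the:growth}
Let $\eps=1$, let $\mu$ be Diophantine with exponent $N$, and let $r=N+5$. For every $\delta>0$ there is $n_0$ such that for each symplectic model with $C^r$ error $\eta\le1/n_0$ there is a number $\sigma\ge\kappa/4-\delta\eta$ with
\[
\Big\lvert\norm{F(x_n)-F(x_0)}-\sigma\sqrt n\Big\rvert\le\delta\,\eta\sqrt n\qquad\text{for }n_0\le n\le\eta^{-2}/n_0 .
\]
\end{theorem}
\begin{proof}
We modify the corrector $w_h$ of Lemma~\ref{lem:corr}(a) so that $\zeta$ becomes small. Let $Pg:=\E[g\circ\Phi_h]$ and $Q_l:=\frac1l\sum_{j=0}^{l-1}P^j$. There is a polynomial $S_l$ in $P$ with $1-Q_l=(P-1)S_l$. Since $P$ commutes with composition by $\Phi_t$,
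\[
w_h^{(l)}:=Q_lw_h+S_l\A f
\]
is a corrector, and its size is bounded in terms of $l$. For this corrector, $Z_h=Q_lL(v_h-\E v_{h'})$.

Composition with $\Phi_t$ is a unitary group on $L^2(U)$ with generator $L$. With $\hat\mu(\omega):=\int e^{i\omega s}d\mu(s)$, the spectral theorem gives
\[
\zeta\le a_l\norm{(1-L^2)(v_h-\E v_{h'})}_*\le Ca_l\eta,\qquad a_l:=\sup_{\omega\in\R}\frac{\abs\omega}{1+\omega^2}\Big\lvert\frac1l\sum_{j=0}^{l-1}\hat\mu(\omega)^j\Big\rvert,
\]
where $C$ is independent of $l$. We have $\abs{\hat\mu}\le1$, and $\hat\mu(\omega)\ne1$ for $\omega\ne0$. So the last average tends to zero locally uniformly on $\R\setminus\{0\}$, and $a_l\to0$. We fix $l$ such that $\zeta\le\delta\eta/2$, and allow $C$ to depend on $l$ from now on. Lemma~\ref{lem:two} gives the two-sided estimate for large $n_0$, because $\eta+\eta^2n\le2n_0^{-1/2}\eta\sqrt n$ in the stated range.

It remains to bound $\sigma$ from below. By \eqref{eq:step}, $\lVert\hat F\circ\psi_h-\hat F\rVert_*\le\sigma+\zeta+C\eta^2$. The triangle inequality and preservation of volume imply
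\[
\big\lVert\hat F\circ\psi_{h'}\circ\psi_h-\hat F\circ\psi_h\circ\psi_{h'}\big\rVert_*\le4(\sigma+\zeta+C\eta^2).
\]
The same expression for $\hat F-F$ is $O(\eta^2)$ by Lemma~\ref{lem:ham}(b). Hence $\kappa/4\le\sigma+\zeta+C\eta^2\le\sigma+\delta\eta$ for large $n_0$.
\end{proof}

Thus, whenever $\kappa$ is comparable to $\eta$, the energy error reaches order one after order $\eta^{-2}$ steps. For classical integrators the growth rate can be computed explicitly.

\begin{theorem}[Growth of the energy error for classical integrators]\label{the:classical}
Let $\mu$ be Diophantine. Let $\psi$ be a fixed symplectic model on $[0,1]$ of order $\nu\ge1$, that is, $\psi_h-\Phi_h$ vanishes to order $\nu+1$ at $h=0$. Let $e_*$ be the coefficient of $h^{\nu+1}$ in the Taylor expansion of $F\circ\psi_h-F$, and put
\[
\sigma_*^2:=\int\Big(s^{\nu+1}-\frac{m_{\nu+1}}m\,s\Big)^2d\mu(s)\ \int_Ue_*^2\,dx .
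\]
Then for small $\eps$ and $n\le c\,\eps^{-2\nu-2}$, with constants that depend on $\psi$,
\[
\Big\lvert\norm{F(x_n)-F(x_0)}-\sigma_*\eps^{\nu+1}\sqrt n\Big\rvert\le C\left(\eps^\nu+\eps^{\nu+2}\sqrt n+\eps^{2\nu+2}n\right).
\]
\end{theorem}
\begin{proof}
The restriction of $\psi$ to $[0,\eps]$ has $C^r$ error $\eta=C\eps^{\nu+1}$. For the corrector of Lemma~\ref{lem:corr}(a) we have $Z_h=O(\eps\eta)$ and $w_h\circ\psi_h-\bar w=O(\eps\eta)$. Hence $\zeta\le C\eps^{\nu+2}$, and \eqref{eq:incr} gives
\[
Y_{\eps s}=\eps^{\nu+1}\Big(s^{\nu+1}-\frac{m_{\nu+1}}m\,s\Big)e_*+O(\eps^{\nu+2}).
\]
So $\sigma=\sigma_*\eps^{\nu+1}+O(\eps^{\nu+2})$, and the claim follows from Lemma~\ref{lem:two}.
\end{proof}

A Diophantine distribution is not a point mass, so $\sigma_*>0$ unless $e_*\equiv0$. In that case the term $\sigma_*\eps^{\nu+1}\sqrt n$ dominates for $\eps^{-2}\ll n\ll\eps^{-2\nu-2}$. Since $n$ steps cover a time of order $n\eps$, a method with $\sigma_*>0$ loses the energy exactly on the time scale $\eps^{-2\nu-1}$. The order of the method alone would guarantee $\eps^{-\nu}$.

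\subsection{Limitations}\label{subsec:lim}
We now show that the two hypotheses of Theorem~\ref{the:main} are necessary. In this subsection $\eps=1$. Together with Theorem~\ref{the:main}, the first result says that \eqref{eq:intro} holds for all Hamiltonians and some $r$ if and only if $\mu$ is Diophantine.

\begin{theorem}[The Diophantine condition is necessary]\label{the:dio}
\emph{(a)} If $\mu$ is not Diophantine, there is a harmonic oscillator with the following property. For all $r\in\N$ and $C,\eta_0>0$ there are a symplectic model with $C^r$ error $\eta\le\eta_0$ and an $n\le1/\eta$ such that $\En_n>C\eta\sqrt n$.

\emph{(b)} Let $\mu$ be concentrated on $b\Z$, as it is for an equidistant grid. Consider a harmonic oscillator whose period is a multiple of $b$. For every $r$ and all small $\eta$ there is a symplectic model with $C^r$ error $\eta$ such that $\En_n\ge c\,\eta n$ for all $n\le1/\eta$.
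\end{theorem}
\begin{proof}
Let $d=1$, $p+iq=\sqrt{2I}e^{i\theta}$, $H=\Omega I$ and $E_1>4\Omega$. Choose $\chi\in C_c^\infty((0,\infty))$ with $\chi=1$ on $[1,4]$. The Hamiltonians $-k^{-r-1}\chi(I)\sin k\theta$, $k\in\N$, are bounded in $C^{r+1}$. Let $R_h$ be the flow of the $k$-th one at time $c_r\eta h$. For a suitable $c_r\in(0,1]$ independent of $k$, the symplectic model $\psi_h=\Phi_h\circ R_h$ has $C^r$ error $\eta$ for all $\eta\le1$.

Where $\chi=1$, the map $R_h$ does not change $\theta$. For $I_0\in[2,3]$ and $n\le1/\eta$, the action therefore stays in $[1,4]$ and
\[
I_n-I_0=c_r\eta k^{-r}\sum_{l=1}^nh_l\cos(k\theta_0+k\Omega t_{l-1}).
\]
The expectation of the sum is $m\operatorname{Re}\big(e^{ik\theta_0}\sum_{l=0}^{n-1}z^l\big)$, where $z:=\int e^{ik\Omega s}d\mu(s)$. We have $\abs{z^l-1}\le lD_\mu(k\Omega)^{1/2}$. Jensen's inequality and integration over $I_0\in[2,3]$ and $\theta_0$ give
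\begin{equation}\label{eq:lower}
\En_n\ge c\,k^{-r}\eta n\qquad\text{if }n\le1/\eta\text{ and }nD_\mu(k\Omega)^{1/2}\le\tfrac12,
\end{equation}
with $c$ independent of $k$. In case (b) we can choose $k$ with $k\Omega=2\pi/b$. Then $D_\mu(k\Omega)=0$, and the claim follows.

In case (a) there are $\omega_j\ge1$ with $D_\mu(\omega_j)\le\gamma_j^4$, where $\gamma_j:=(2\omega_j)^{-j}$. By Chebyshev's inequality, the set of $b$ with $\abs{e^{i\omega_jb}-1}>\gamma_j$ has $\mu$-measure at most $\gamma_j^2$. By the Borel--Cantelli lemma, some $b\in(0,1]$ lies in only finitely many of these sets. Put $\Omega:=2\pi/b$. For large $j$ there is then an integer $1\le k_j\le C_1\omega_j$ with $\abs{k_j\Omega-\omega_j}\le C_1\gamma_j$. The function $D_\mu^{1/2}$ is $1$-Lipschitz, so $D_\mu(k_j\Omega)^{1/2}\le C_2\gamma_j$. We apply \eqref{eq:lower} with $k=k_j$, $n=\lfloor1/(2C_2\gamma_j)\rfloor$ and any $\eta\le\min\{\eta_0,1/n\}$. This gives
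\[
\frac{\En_n}{\eta\sqrt n}\ge c\,\omega_j^{-r}(2\omega_j)^{j/2}\longrightarrow\infty .\qedhere
\]
\end{proof}

The second result applies in particular to divergence-free fields $\xi$. So symplecticity cannot be weakened to preservation of volume.

\begin{theorem}[Symplecticity is necessary]\label{the:symp}
Let $\xi$ be a smooth, compactly supported vector field on $\R^{2d}$ whose flow $\Xi_t$ is not symplectic. Then there is a positive definite quadratic Hamiltonian, centered at some point, such that for every $\mu$ the models $\psi_h=\Phi_h\circ\Xi_{\eta h}$ satisfy
\[
\liminf_{\eta\to0}\ \En_n/\eta\ge c\,n\qquad\text{for all }n\in\N,
\]
where $c>0$ depends on $\xi$ and $\mu$. These models have $C^r$ error $O(\eta)$ for every $r$.
\end{theorem}
\begin{proof}
The one-form $\vartheta:=\xi^q\cdot dp-\xi^p\cdot dq$ is not closed at some point $x_*$. Symplectic planes are dense among all planes, so $d\vartheta(x_*)$ is nonzero on some symplectic plane. We choose affine symplectic coordinates with origin $x_*$ in which this is the $(p_1,q_1)$-plane, and set $H:=\frac12(\abs p^2+\abs q^2)$. Let
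\[
g:=dF(\xi),\qquad\bar g:=\frac1{2\pi}\int_0^{2\pi}g\circ\Phi_t\,dt .
\]
On $W_1$ we have $g=-\vartheta(X_H)$, so $-2\pi\bar g$ is the integral of $\vartheta$ over the closed orbit. By Stokes' theorem it is nonzero for small circles in the $(p_1,q_1)$-plane. Hence $\norm{\bar g}>0$.

For fixed $n$ and $\eta\to0$, the quotient $(F(x_n)-F(x_0))/\eta$ converges uniformly to $\sum_{k=1}^nh_k\,g(\Phi_{t_{k-1}}(x_0))$. Since $\bar g$ is invariant under the flow, the inner product of this limit with $\bar g(x_0)$ equals $nm\norm{\bar g}^2$. The Cauchy--Schwarz inequality gives the claim with $c=m\norm{\bar g}$.
\end{proof}

Note that Theorem~\ref{the:dio}(b) is a worst-case statement. For an analytic system and a small constant step, backward error analysis gives an exponentially long horizon, which is better than the one in Theorem~\ref{the:classical}. The advantage of a random grid is that it needs no information about a symplectic model beyond the size of its error.

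\section{Examples}\label{sec:ex}
\subsection{Pendulum and other potential wells}
Let $H(p,q)=\frac12\abs p^2+V(q)$ with $V$ smooth and bounded below. Let $\psi_h$ be the St\"ormer--Verlet method, composed of a half kick, a drift and a half kick, so that $\nu=2$. If $q'=q+hp-\frac{h^2}2\nabla V(q)$ is the new position, then
\[
H\circ\psi_h-H=V(q')-V(q)-\tfrac12\big(\nabla V(q)+\nabla V(q')\big)\cdot(q'-q)+\tfrac{h^2}8\big(\abs{\nabla V(q')}^2-\abs{\nabla V(q)}^2\big).
\]
Taylor expansion shows that on $W_1$
\[
e_*=\tfrac14\,p^T\nabla^2V\,\nabla V-\tfrac1{12}V'''(p,p,p).
\]
For the pendulum this is $\frac14p\sin q\cos q+\frac1{12}p^3\sin q$.

We claim that $e_*\not\equiv0$ in every energy well. Let $(0,q_*)$ minimize $H$ on $U$, and let $Q$ be the component of $\{V<E_1\}$ that contains $q_*$. It is bounded because $\{0\}\times Q\subseteq U$. If $e_*$ vanished, its term linear in $p$ would give $\nabla\abs{\nabla V}^2=0$ on $Q$. Since $\nabla V(q_*)=0$, the potential would be constant on $Q$. This contradicts $V=E_1$ on $\partial Q$.

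Hence $\sigma_*>0$ in Theorem~\ref{the:classical}. For every potential well and every Diophantine step distribution, the energy error at time $t=n\eps m$ is of exact order $\eps^{5/2}\sqrt t$ for $\eps^{-1}\ll t\ll\eps^{-5}$. It reaches order one at $t\sim\eps^{-5}$.

\subsection{Linear example}
Let $d=1$, $H=\frac\Omega2(p^2+q^2)$ and $\psi_h(p,q):=\Phi_h(p+\eta h,q)$. This model is a composition of two separable flows, so it is a $C^r$ limit of TSympNets on compact sets \cite[Theorem 4]{JanB25}. With $z=p+iq$, its trajectories are
\[
z_n=e^{i\Omega t_n}(z_0+\eta S_n),\qquad S_n:=\sum_{k=1}^nh_ke^{-i\Omega t_{k-1}} .
\]
Suppose that every $t_k$ is within a sixth of a period of a multiple of the period. Then $\operatorname{Re}S_n\ge t_n/2$, and the energy is lost after a time of order $1/\eta$. This includes equidistant grids whose points are perturbed independently by a small amount. On a grid with independent Diophantine steps, the same model keeps the energy for a time of order $\eta^{-2}$ by Theorem~\ref{the:main}. So irregularity alone is not sufficient: the steps have to be randomized, not just the grid points.

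\section{Conclusion and Outlook}\label{sec:conc}
We have shown that a time-adaptive symplectic model with one-step error $\eta$ nearly conserves the energy for order $\eta^{-2}$ steps of a random grid. This turns every $C^r$ approximation theorem for such models into a long-time guarantee. The rate is attained, and both symplecticity and the Diophantine condition are necessary for it. For classical symplectic methods of order $\nu$ with nonvanishing leading energy error, the corresponding time scale is exactly $\eps^{-2\nu-1}$.

Some questions remain open. For large steps or discrete step distributions we control most initial states, and we do not know whether the bound holds for all of them. We have not identified the limiting process of the energy on the scale $n\sim\eta^{-2}$. Finally, our steps are independent of the state, so step size control based on local error estimates is not covered.

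\end{document}
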